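# Sharp dimension limits for calibrated prediction-powered inference with a bounded spectral basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Shirota (2026) proved that calibrated residual-regression prediction-powered inference (PPI) has conditionally valid Wald regions when it protects $K=o(\sqrt n)$ basis functions with $n$ expected labels. Whether this restriction is necessary was left open. We find the exact range for that paper's model class, which has independent Bernoulli labels, a vanishing sampling fraction, a bounded orthonormal basis, and covariance, tail and nondegeneracy conditions on the residual field. Let $d$ be the spectral dimension, $a>d$ the covariance decay exponent and $s>0$ the smoothness of the bounded target weights. Provided $K\to\infty$ and $K\log n=o(n)$, coverage holds throughout the class if and only if the known displacement condition holds, $a+2s>2d$, and $K^{4-a/d}=o(n^2)$. Beyond the last boundary, coverage can tend to zero even for a mean under uniform acquisition. The example uses a constructed basis, skewed residuals and at least $n^2$ sites. The cause is an error of order $K^{3/2}/n$ in individual regression weights, for which we prove an upper bound and an attaining example. The last two conditions can be dropped if the unprotected residual variances are bounded site by site, or if the weights are range restricted.

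*Keywords:* prediction-powered inference; calibration weights; growing dimension; finite-population regression; conditional coverage.

## 1 Introduction

A map product gives a prediction at every site, while reference labels are collected at only a few. PPI uses the labels to correct statistics computed from the predictions (Angelopoulos et al., 2023). When the acquisition probabilities are unknown, the correction can be calibrated on a dictionary of spatial functions, as in survey sampling (Deville and Särndal, 1992) and balancing estimation (Hirshberg and Wager, 2021). A larger dictionary removes more of the effect of uneven acquisition, but it must be fitted on the same labels. We ask how large it can be.

Shirota (2026) studies coverage over repeated label acquisition with the realised spatial population held fixed. Theorem 1 of that paper protects $K\asymp k^d$ basis functions, assumes target weights of smoothness $s>d/2$, and requires $K^2/n\to0$. The paper shows that its bound on the stochastic displacement is attained. It leaves open the necessity of the dimension restriction and the sharpness of the mean term.

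Several dimension barriers are known in related problems.

- Gram matrices are stable when $K\log K=o(n)$ (Cohen et al., 2013). Series estimators can reach this range with conditionally centred errors and suitable control of the approximation error (Belloni et al., 2015; Chen and Christensen, 2015).
- Without a correct linear model, bias-corrected least squares has been justified up to about $n^{2/3}$ regressors (Lei and Ding, 2021; Chang et al., 2023). A different correction reaches $o(n)$ in randomized experiments (Lu et al., 2023).
- For randomized least-squares cubature, Migliorati and Nobile (2022) prove positivity of the weights when the sample size is at least quadratic in the dimension.

These are sufficient conditions for other procedures or models. They do not locate the limit of Shirota's theorem, whose residual field is controlled through an operator norm and a trace.

That limit is described by two indices:
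$$
\mathcal G_n=nk^{-2s}(k^{-a}+k^{-2t}),\qquad
\mathcal W_n=k^{2d-a}\left(k^{-s}+\frac{k^d}{n}\right)^2. \tag{1}
$$
Here $a$ and $t$ measure the regularity of the residual covariance and mean. The first index is Shirota's bound on the scaled squared displacement. The second is new. It multiplies the square of the largest possible weight error by the structural residual energy left outside the protected space.

We make three contributions. First, Theorem 1 and Proposition 1 identify the order $K^{3/2}/n$ in the largest fitting error of the regression weights. For a mean under uniform acquisition, the weights converge uniformly for every bounded basis exactly when $K=o(n^{2/3})$. Second, Theorems 2 and 3 show that, when $K\to\infty$ and $K\log n=o(n)$, conditional validity over the class of Section 3.2 is equivalent to $\mathcal G_n+\mathcal W_n\to0$. Sufficiency covers the penalized one-step estimator and same-label selection from a finite library. Necessity uses frames of at least $n^2$ sites. Third, we give two settings in which the condition on $\mathcal W_n$ disappears. One contains all four spatial models verified by Shirota, and the other uses range-restricted weights.

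## 2 The regression target and calibrated correction

We recall the procedure of Shirota (2026), written in terms of its weights.

### 2.1 Target and label acquisition

Sites $i=1,\dots,N$ have known regressors $x_i\in\mathbb R^p$ and predictions $f_i$, with $p$ fixed. Let $\Delta_i=Y_i-f_i$, let $J=N^{-1}\sum_ix_ix_i^T$ be nonsingular, and put $\ell_i=J^{-1}x_i$. The census coefficient is
$$
\beta_U=\beta_f+N^{-1}\sum_i\ell_i\Delta_i,\qquad \beta_f=N^{-1}\sum_i\ell_if_i .
$$
The field $\Delta$ has law $P_\xi$. Labels are observed on $S=\{i:R_i=1\}$. The $R_i$ are independent Bernoulli variables, independent of the field, with
$$
\pi_i=(n/N)\lambda_i,\qquad N^{-1}\sum_i\lambda_i=1,\qquad 0<\lambda_-\le\lambda_i\le\lambda_+<\infty .
$$
Their law is $P_p$. Throughout, $n\to\infty$ and $n/N\to0$. The unknown target weights are $g_i=\ell_i/\lambda_i$.

Weights are defined for one coefficient at a time, and products of frame vectors are componentwise. We use the norms
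$$
\|u\|_N^2=N^{-1}\sum_iu_i^2,\qquad \|u\|_\lambda^2=n^{-1}\sum_i\pi_iu_i^2,\qquad \|u\|_S^2=n^{-1}\sum_{i\in S}u_i^2 .
$$
An unsubscripted norm is Euclidean or operator. The symbols $O_p$ and $o_p$ refer to the joint law of field and labels, and $c,C$ are positive constants that may vary.

### 2.2 Weights and implemented covariance

Let $B$ be a dictionary with rows $b_i^T$, and let $\Lambda\succeq0$ be a penalty. Vectors $B\gamma$ with $\Lambda\gamma=0$ are called protected, and they include the constants. Put
$$
c_B=N^{-1}B^T\ell,\qquad M=n^{-1}\sum_i\pi_ib_ib_i^T+\Lambda,\qquad \widehat M=n^{-1}\sum_{i\in S}b_ib_i^T+\Lambda ,
$$
with $M$ nonsingular. The regression weights, one-step weights and estimator are
$$
\widehat q=B\widehat M^{-1}c_B,\qquad
\widehat q_+=\widehat q+B\widehat M^{-1}\Lambda\widehat M^{-1}c_B,\qquad
\widehat\beta=\beta_f+n^{-1}\sum_{i\in S}\widehat q_{+,i}\Delta_i .
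$$
Both weight vectors are calibrated on every protected $h$, meaning that they satisfy
$$
n^{-1}\sum_{i\in S}w_ih_i=N^{-1}\sum_i\ell_ih_i. \tag{2}
$$

Let $\widehat H=n^{-1}B_S\widehat M^{-1}B_S^T$, $\widehat e=(I-\widehat H)\Delta_S$ and $\widehat r=\widehat H\widehat e$. Stacking the $p$ coefficients, the inclusion-derivative covariance is
$$
\widehat V=n^{-2}\sum_{i\in S}\widehat\phi_i\widehat\phi_i^T,\qquad
\widehat\phi_i=\widehat q_{+,i}\widehat e_i-\widehat q_i\widehat r_i .
$$
For a fixed matrix $F$ of full row rank, the Wald region $\mathcal C_F$ consists of those $\beta$ with
$$
(\widehat\beta-\beta)^TF^T(F\widehat VF^T)^{-1}F(\widehat\beta-\beta)\le\chi^2_{\operatorname{rank}F,\,1-\alpha}.
$$
It is empty if a required inverse does not exist. It is *conditionally valid* if $P_p(\beta_U\in\mathcal C_F\mid\Delta)\to1-\alpha$ in $P_\xi$-probability.

The population smoother is $\mathcal Su=BM^{-1}n^{-1}\sum_i\pi_ib_iu_i$. The population counterparts of the fitted quantities are
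$$
q=\mathcal Sg,\qquad q_+=(2\mathcal S-\mathcal S^2)g,\qquad e=(I-\mathcal S)\Delta,\qquad r=\mathcal Se .
$$
The displacement is $G=N^{-1}\sum_i(\lambda_iq_{+,i}-\ell_i)\Delta_i$. The maximum leverage is $L=\max_ib_i^TM^{-1}b_i$.

## 3 Regression weights and a sharp recovery theorem

### 3.1 The largest weight

The fitted weights have root-mean-square error $O_p(\sqrt{L/n})$. Cauchy–Schwarz turns this into a uniform error $O_p(L/\sqrt n)$, which vanishes only below the square-root barrier. The following bound is stronger and needs no spatial model.

**Theorem 1 (Uniform weight error).** *If $\|g\|_\lambda\le C$ and $L\log^2n/n\to0$, then $\widehat M$ is nonsingular with probability tending to one, and*
$$
\max_{i\in S}\big(|\widehat q_i-q_i|+|\widehat q_{+,i}-q_{+,i}|\big)
=O_p\left\{\frac{L^{3/2}}n+\big(\|q\|_\infty+\|q_+\|_\infty\big)\sqrt{\frac{L\log n}{n}}\right\}.
$$

For a mean under uniform acquisition, $q=q_+=1$. All sampled weights are then positive with probability tending to one whenever $L=o(n^{2/3})$.

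### 3.2 Conditions for a bounded spectral basis

Fix an integer $d\ge1$ and exponents $a>d$, $t>d/2$ and $s>0$. Write $K=(k+1)^d$. The conditions below are Shirota's, except that $s\le d/2$ is allowed. The bound on the loadings is automatic when $s>d/2$.

**(B) Basis and candidates.** The frame has a complete, uniformly bounded basis $\{\varphi_h\}$, orthonormal for $\|\cdot\|_N$. The constant has degree zero, and at most $C(1+j)^{d-1}$ modes have degree $|h|=j$. Let $H_k$ be the span of the modes of degree at most $k$, and $Q_k$ the orthogonal projector onto its complement.

There are boundedly many predeclared candidates. Each dictionary is a subset of the basis that contains and protects $H_k$. Either its modes above degree $k$ have diagonal penalties $\rho(|h|/k)^{2b}$, with $\rho\asymp1$ and $b\ge b_->d/2$, or it is unpenalized with maximum degree $O(k)$.

**(S) Target weights.** The loadings are uniformly bounded and, for each coefficient,
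$$
\sum_h(1+|h|^2)^s(N^{-1}\varphi_h^Tg)^2\le C .
$$

**(F) Residual field.** There is a decomposition $\Delta=\mu+v+\zeta$, with $\mu$ deterministic and $v,\zeta$ centred, that satisfies the following four conditions.

1. Some $h_k\in H_k$ has $\|\mu-h_k\|_N\le Ck^{-t}$ and $\|\mu-h_k\|_\infty\le Ck^{d/2-t}$.
2. The covariances obey
$$
\|Q_k\Sigma_vQ_k\|\le CNk^{-a},\qquad \operatorname{tr}(Q_k\Sigma_vQ_k)\le CNk^{d-a},\qquad \|\Sigma_\zeta\|\le C. \tag{G}
$$
3. With $V_0=n^{-2}\sum_i\pi_i(1-\pi_i)g_ig_i^T\zeta_i^2$,
$$
1/\lambda_{\min}(nV_0)=O_p(1). \tag{ND}
$$
4. Either $\Delta$ is uniformly bounded, or, for some fixed $\delta>0$ and every candidate,
$$
N^{-1}\sum_i(|e_i|^{2+\delta}+|r_i|^{2+\delta})=O_p(1). \tag{T}
$$

We work in the stable-fit range
$$
k\to\infty,\qquad K\log n/n\to0. \tag{3}
$$
We also consider the optional pointwise condition
$$
\max_i\operatorname{Var}_\xi\{(Q_kv)_i\}\le C. \tag{P}
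$$

**Theorem 2 (Recovery).** *Assume (B), (S), (F), (3) and $\mathcal G_n\to0$. Assume also that either $\mathcal W_n\to0$ or (P) holds. Then every fixed contrast region $\mathcal C_F$ is conditionally valid. This remains true when the candidate is selected using the same labels.*

The condition $\mathcal W_n\to0$ is equivalent to
$$
a+2s>2d\quad\text{and}\quad k^{4d-a}/n^2\to0 .
$$
Both follow from the earlier assumptions $s>d/2$ and $k^{2d}/n\to0$. When $a\ge2d$, both follow from (3).

**Corollary 1 (Uncorrelated spectral coefficients).** *Assume (B), (S) and (F), and suppose that the basis coefficients of $v$ are uncorrelated. Then (3) and $\mathcal G_n\to0$ imply conditional validity for every $s>0$. In particular, $K\asymp n/\log^2n$ is admissible for all $a>d$, $t>d/2$ and $s>0$.*

Indeed, boundedness of the basis and the trace bound in (G) give (P). The corollary includes Shirota's Gaussian Fourier, Gaussian cosine and logistic–Matérn models. For the amplitude-modulated model, (P) is verified in Supplement S5.6 of that paper, so the same range applies.

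### 3.3 Proof outline

**1. Separate the mean of a weight from its fluctuation.** Changing one inclusion indicator is a rank-one update. This shows that the coefficient vector of the weights has bias $O(L/n)$, which contributes $O(L^{3/2}/n)$ at one site. A moment inequality bounds the fluctuation at each site by a small multiple of the largest weight. That term can then be absorbed (Supplement S2).

**2. Average over the field with the sample fixed.** Suppose the weight errors have root mean square $\epsilon$ and maximum $m$. Their effect on the unprotected part of $v$ is at most of order
$$
\epsilon k^{-a/2}+m\,(k^{d-a}/n)^{1/2}.
$$
Thus the operator bound in (G) pairs with $\epsilon$, and the trace bound pairs with $m$. Together with the mean, these terms give $\mathcal G_n$ and $\mathcal W_n$ (Supplement S3).

**3. Reduce all candidates to one statistic.** Every estimate and covariance estimate is asymptotically determined by $g\zeta$. Selection then has no first-order effect, as in Shirota's argument.

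## 4 Limits of the correction

Neither index can be removed from Theorem 2.

**Theorem 3 (Failure of coverage).** *Let $n,k$ satisfy (3), and let $N\ge n^2$ be a power of two. In each case below there is a model satisfying (B), (S) and (F) with the stated property. Its target is the mean, and its only dictionary is the unpenalized basis of $H_k$.*

*(a) If $\liminf\mathcal G_n>0$, then for any $\eta>0$ the model can be chosen with*
$$
\limsup\mathbb E_\xi P_p(\beta_U\in\mathcal C_F\mid\Delta)\le\eta .
$$
*The constants in (F) may depend on $\eta$.*

*(b) The same holds if $\liminf\mathcal W_n>0$ and $k\ge n^c$ for some $c>0$. If in addition $\mathcal W_n\to\infty$, conditional coverage can tend to zero in $P_\xi$-probability.*

*(c) If $k^{4d-a}/n^2\to\infty$, conditional coverage can tend to zero with $\lambda\equiv1$ and $G=0$.*

Part (a) adapts the omitted-direction construction in Shirota's Proposition 2 and extends it to the mean term. Parts (b) and (c) use a different mechanism.

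The dictionary contains many local contrasts in the left half of the frame. Calibrating on each contrast uses up about one label, so the left half loses about $K$ labels of effective size. Only one dictionary function can restore the balance between the halves, and it has a spike of height about $\sqrt K$. Its coefficient is of order $K/n$, so the weights on the spike are of order $K^{3/2}/n$. Skewed residuals placed there have vanishing total energy but dominate the studentized error.

In case (c), the sample Gram matrix converges to the identity in operator norm and all sample leverages tend to zero. Dividing residuals by a fixed power of $1-\widehat H_{ii}$ therefore does not repair the interval. The same dictionary attains the first term in Theorem 1.

**Proposition 1 (An attainable weight error).** *Assume (3) and $K/\sqrt n\to\infty$. For the basis of Theorem 3, the mean target and $\lambda\equiv1$,*
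$$
P_p\left\{\max_{i\in S}|\widehat q_i-1|\ge\frac{K^{3/2}}{2n}\right\}\to1 .
$$
*If $K^{3/2}/n\to\infty$, then $\min_{i\in S}\widehat q_i\to-\infty$ in probability.*

**Corollary 2 (The exact window).** *Fix $n,k$ satisfying (3). The Wald regions are conditionally valid for all frame sizes with $n/N\to0$ and all models satisfying (B), (S) and (F) if and only if $\mathcal G_n+\mathcal W_n\to0$.*

*Proof.* Sufficiency is Theorem 2. If $\mathcal G_n\not\to0$, apply Theorem 3(a) along a subsequence. If $\mathcal G_n\to0$, then eventually $k^{a+2s}\ge n$, so Theorem 3(b) applies along a subsequence when $\mathcal W_n\not\to0$. At the remaining indices, use the same basis construction with $\lambda\equiv1$ and Gaussian white noise. ∎

For $d<a<2d$, the upper boundary is $K\asymp n^{2d/(4d-a)}$. Its exponent increases from $2/3$ to $1$ over this interval. In Shirota's running example, $d=2$, $a=3$, $s=5/4$ and $t\ge3/2$. The earlier sufficient window is $n^{2/11}\ll k\ll n^{1/4}$, and the exact window is
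$$
n^{2/11}\ll k\ll n^{2/5}.
$$

The obstruction can be avoided by range-restricted calibration (Deville and Särndal, 1992). Fix $m_*\ge1+\sup_{N,i}\|\ell_i\|/\lambda_-$. For each coefficient, let $w$ minimize $\|w\|_S$ subject to (2) on $H_k$ and $\max_{i\in S}|w_i|\le m_*$. Use $w$ in place of $\widehat q_+$. Take $\widehat\phi_i=w_i\widehat e_i$, where $\widehat e$ is the unpenalized residual on $H_k$. Report the empty region if the constraints are infeasible.

**Proposition 2 (Range-restricted weights).** *Assume (B), (S) and (F) for the dictionary $H_k$, together with (3) and $\mathcal G_n\to0$. Then the range-restricted Wald regions are conditionally valid.*

## 5 Discussion and evidential scope

The square-root restriction is not necessary for conditional validity. Over the full field class, its replacement depends on covariance decay, because a few large weights can coincide with a concentrated residual field. A stable Gram matrix and zero displacement do not exclude this event.

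The necessity results concern the implemented regression weights and the whole class (B), (S), (F). They are not lower bounds for all procedures, as Proposition 2 shows. The basis in the examples depends on $k$, and the residuals in Theorem 3(b)–(c) are non-Gaussian and not uniformly bounded. We do not claim that $\mathcal W_n\to0$ is necessary for the Fourier basis, for Gaussian or bounded responses, or when $N<n^2$.

Some restriction like (3) is unavoidable. In a sufficiently large frame, the constructed dictionary gives a singular fit with probability tending to one if $n\le K\log K$ (Supplement S4.1). We do not determine the constant at this transition. All results are asymptotic, and no numerical experiments are reported.

# Supplementary material

## S1 Preliminary bounds

We use three published inequalities.

*Matrix Bernstein* (Tropp, 2015, Theorem 7.7.1). Let $X_i$ be independent centred symmetric matrices with $\|X_i\|\le b$ and $\sum_i\mathbb EX_i^2\preceq V$. For $x\ge\|V\|^{1/2}+b/3$,
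$$
P\Big(\Big\|\sum_iX_i\Big\|\ge x\Big)\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\left\{-\frac{x^2/2}{\|V\|+bx/3}\right\}.
$$

*Moment Efron–Stein* (Boucheron et al., 2005, Theorem 2, specialized to Bernoulli variables). Let $\Phi$ be a real function of $R_1,\dots,R_N$, and let $\Phi^{(i)}$ be its value after $R_i$ is flipped. For $\nu\ge2$,
$$
\|\Phi-\mathbb E\Phi\|_{L^\nu}\le C\sqrt\nu\,\Big\|\Big\{\sum_i(R_i+\pi_i)(\Phi^{(i)}-\Phi)^2\Big\}^{1/2}\Big\|_{L^\nu}.
$$

*Symmetrization and contraction* (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let the $\rho_i$ be $m$-Lipschitz with $\rho_i(0)=0$, and let the $\varepsilon_i$ be independent fair signs. For bounded $\mathcal A\subset\mathbb R^N$,
$$
\mathbb E\sup_{h\in\mathcal A}\Big|\sum_i(R_i-\pi_i)\rho_i(h_i)\Big|\le4m\,\mathbb E\sup_{h\in\mathcal A}\Big|\sum_{i\in S}\varepsilon_ih_i\Big|.
$$

**Whitening.** Put
$$
\tilde b_i=M^{-1/2}b_i,\qquad P=M^{-1/2}\Lambda M^{-1/2},\qquad \theta=M^{-1/2}c_B,
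$$
$$
A=n^{-1}\sum_i\pi_i\tilde b_i\tilde b_i^T=I-P,\qquad E=n^{-1}\sum_i(R_i-\pi_i)\tilde b_i\tilde b_i^T .
$$
Then $\|\tilde b_i\|^2\le L$. Since the constants are protected, $\|A\|=1\le\operatorname{tr}A\le L$. The relation $A\preceq I$ gives
$$
\Big\|n^{-1}\sum_i\pi_i\tilde b_iu_i\Big\|\le\|u\|_\lambda. \tag{4}
$$
Hence $\|\theta\|\le\|g\|_\lambda$ and $\|\mathcal Su\|_\infty\le\sqrt L\|u\|_\lambda$. The smoother $\mathcal S$ is self-adjoint for $\|\cdot\|_\lambda$, has spectrum in $[0,1]$ and fixes protected vectors. With $Z=(I+E)^{-1}$,
$$
\widehat q_i=\tilde b_i^TZ\theta,\qquad \widehat q_{+,i}-\widehat q_i=\tilde b_i^TZPZ\theta .
$$
Setting $Z=I$ gives the population weights. Matrix Bernstein with $V=(L/n)A$ shows that, for fixed $x\in(0,1)$ and $L/n\to0$,
$$
P_p(\|E\|>x)\le8L\exp(-cx^2n/L). \tag{5}
$$

**Consequences of (B), (S) and (3).** Since $M\succeq\lambda_-I+\Lambda$, summing over degrees gives
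$$
L\le Ck^d+C\sum_{j>k}j^{d-1}(j/k)^{-2b_-}\le CK .
$$
Thus $\|E\|=o_p(1)$. On $\{\|E\|\le1/2\}$, the matrix $\widehat H$ fixes $H_k$ restricted to $S$, and
$$
0\preceq\widehat H\preceq I,\qquad \max_i\widehat H_{ii}\le CK/n. \tag{6}
$$

Let $h$ be the basis truncation of $g$ at degree $k$. Condition (S) and Cauchy–Schwarz give
$$
\|g-h\|_\lambda\le Ck^{-s},\qquad \|h\|_\infty^2\le C\sum_{j\le k}(1+j)^{d-1-2s}.
$$
Because $\mathcal Sh=h$, it follows that
$$
\|q-g\|_\lambda+\|q_+-g\|_\lambda\le Ck^{-s},\qquad
\|q\|_\infty+\|q_+\|_\infty\le C\big(k^{d/2-s}+\sqrt{\log k}\big). \tag{7}
$$

For deterministic $x$ we have $\mathbb E\|Ex\|^2\le L\|x\|^2/n$. Therefore both
$$
Z\theta-\theta=-ZE\theta\quad\text{and}\quad ZPZ\theta-P\theta=ZP(Z\theta-\theta)-ZEP\theta
$$
have norm $O_p(\sqrt{K/n})$. This proves
$$
\begin{aligned}
\|\widehat q-q\|_S+\|\widehat q_+-q_+\|_S&=O_p(\sqrt{K/n}),\\
\|\widehat q-q\|_\infty+\|\widehat q_+-q_+\|_\infty&=O_p(K/\sqrt n).
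\end{aligned}\tag{8}
$$
Combining (7), (8) and Markov's inequality,
$$
\|\widehat q-g\|_S+\|\widehat q_+-g\|_S=O_p(\epsilon_n),\qquad \epsilon_n=k^{-s}+\sqrt{K/n}. \tag{9}
$$

## S2 Proof of the uniform weight bound

Let $\nu=\lceil\log n\rceil$ and $\mathcal B=\{\|E\|>1/4\}$. By (5) and $L\log^2n=o(n)$, the quantity $P_p(\mathcal B)^{1/(2\nu)}$ decreases faster than every power of $n$.

On $\{\|E\|\le1/2\}$ define $y_1=Z\theta$ and $y_2=ZPZ\theta$. Set both to zero elsewhere, so that their norms are always bounded. Put
$$
\sigma_i=|\tilde b_i^Ty_1|+|\tilde b_i^Ty_2|,\qquad
\chi_i=|\tilde b_i^T(y_1-\theta)|+|\tilde b_i^T(y_2-P\theta)| .
$$
Then $\sigma_i\le C\sqrt L$ and $\|\sigma\|_\lambda\le C$. It suffices to bound $\max_{i\in S}\chi_i$.

**Flipping one indicator.** For large $n$, a flip made outside $\mathcal B$ leaves $\|E\|\le1/2$. By the Sherman–Morrison formula, it replaces $Z$ by $Z-\vartheta_iZ\tilde b_i\tilde b_i^TZ$, where $|\vartheta_i|\le2/n$. Hence
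$$
\begin{aligned}
y_1^{(i)}-y_1&=-\vartheta_i(\tilde b_i^Ty_1)Z\tilde b_i,\\
y_2^{(i)}-y_2&=-\vartheta_i(\tilde b_i^Ty_2)Z\tilde b_i
-\vartheta_i(\tilde b_i^Ty_1)\big\{ZPZ\tilde b_i-\vartheta_i(\tilde b_i^TZPZ\tilde b_i)Z\tilde b_i\big\}.
\end{aligned}
$$
For $y\in\{y_1,y_2\}$ and any vector $x$, outside $\mathcal B$ this gives
$$
|x^T(y^{(i)}-y)|\le Cn^{-1}\sigma_i\big(|x^TZ\tilde b_i|+|x^TZPZ\tilde b_i|\big). \tag{10}
$$
In particular, on the whole sample space,
$$
|\tilde b_i^T(y^{(i)}-y)|\le C(L/n)\sigma_i+C\sqrt L\,\mathbf 1_{\mathcal B}. \tag{11}
$$

**Mean.** Any function $\Phi$ of the indicators satisfies $|\mathbb E(R_i-\pi_i)\Phi|\le\pi_i\mathbb E|\Phi^{(i)}-\Phi|$. Apply this to $\Phi=\tilde b_i^Ty$. By (11),
$$
\mathbb E(Ey)=n^{-1}\sum_i\pi_i\tilde b_iu_i,\qquad |u_i|\le C(L/n)\mathbb E\sigma_i+C\sqrt L\,P_p(\mathcal B).
$$
Inequality (4) gives $\|\mathbb E(Ey)\|\le CL/n$. Since $y_1=\theta\,\mathbf 1\{\|E\|\le1/2\}-Ey_1$ and $y_2=Py_1-Ey_2$,
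$$
\|\mathbb Ey_1-\theta\|+\|\mathbb Ey_2-P\theta\|\le CL/n. \tag{12}
$$

**Fluctuation.** Define the finite quantities
$$
\mathcal T^\nu=\mathbb E\sum_i(R_i+\pi_i)\sigma_i^\nu,\qquad
\mathcal D^\nu=\mathbb E\sum_i(R_i+\pi_i)\chi_i^\nu .
$$
Fix a unit vector $x$. Outside $\mathcal B$, put
$$
\varpi_i=n^{-1}(R_i+\pi_i)\big\{(x^TZ\tilde b_i)^2+(x^TZPZ\tilde b_i)^2\big\}.
$$
Then $\varpi_i\le C(R_i+\pi_i)$. Also $\sum_i\varpi_i\le C$, because $n^{-1}\sum_i(R_i+\pi_i)\tilde b_i\tilde b_i^T=2A+E$. By (10) and Hölder's inequality,
$$
\sum_i(R_i+\pi_i)\{x^T(y^{(i)}-y)\}^2\le\frac Cn\sum_i\varpi_i\sigma_i^2
\le\frac Cn\Big\{\sum_i(R_i+\pi_i)\sigma_i^\nu\Big\}^{2/\nu}.
$$
On $\mathcal B$, the left side is at most $C(|S|+n)$, whose $L^\nu$ norm is $O(n)$. Cauchy–Schwarz makes this contribution negligible. The moment Efron–Stein inequality yields
$$
\|x^T(y-\mathbb Ey)\|_{L^\nu}\le C\sqrt{\nu/n}\,\mathcal T+n^{-2}.
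$$
Together with (12), this gives, for every site,
$$
\|\chi_i\|_{L^\nu}\le C\big(L^{3/2}/n+\sqrt{L\nu/n}\,\mathcal T\big). \tag{13}
$$

**Absorption.** By (11), forcing $R_i=1$ increases $\chi_i$ by at most $CL^{3/2}/n+C\sqrt L\,\mathbf 1_{\mathcal B}$. So (13) also holds conditionally on $R_i=1$. Since $\sum_i\pi_i=n$ and $(2n)^{1/\nu}\le C$,
$$
\mathcal D\le C\big(L^{3/2}/n+\sqrt{L\nu/n}\,\mathcal T\big),\qquad
\mathcal T\le\mathcal D+C\big(\|q\|_\infty+\|q_+\|_\infty\big).
$$
As $L\nu/n\to0$, these inequalities bound $\mathcal D$ by the rate in Theorem 1. Finally, $\|\max_{i\in S}\chi_i\|_{L^\nu}\le\mathcal D$. ∎

## S3 Proof of the recovery theorem

Put
$$
z=\mu-h_k+Q_kv,\qquad \Omega=\mathbb E_\xi zz^T,\qquad \omega=k^{-a}+k^{-2t},\qquad \tau=k^{d-a}+k^{-2t}.
$$
Then $\Delta-z-\zeta\in H_k$. By (F), $\|\Omega\|\le CN\omega$ and $\operatorname{tr}\Omega\le CN\tau$. Both $K\omega$ and $\tau$ tend to zero.

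### S3.1 Sample-dependent weights against the field

**Lemma S1.** *For deterministic $\epsilon,m>0$,*
$$
\mathbb E_p\sup_{\substack{\|u\|_S\le\epsilon\\ \max_S|u_i|\le m}}
\Big\{\mathbb E_\xi\Big(n^{-1}\sum_{i\in S}u_iz_i\Big)^2\Big\}^{1/2}
\le C\big(\epsilon\sqrt\omega+m\sqrt{\tau/n}\big).
$$
*Under (P), the sampled submatrix of $\Omega$ satisfies $\|\Omega_{SS}\|=O_p(n\omega+\log n)$.*

*Proof.* Let $a_i^T$ be the rows of $\Omega^{1/2}$. The root mean square in the lemma equals $\sup_{\|x\|\le1}n^{-1}\sum_Su_ia_i^Tx$. Put $\varsigma=\sqrt\omega/\epsilon$ and
$$
\rho(y)=\sup_{|u|\le m}(uy-\varsigma u^2/2).
$$
This function is $m$-Lipschitz, and $0\le\rho(y)\le y^2/(2\varsigma)$. The supremum in the lemma is at most
$$
\varsigma\epsilon^2/2+\sup_{\|x\|\le1}n^{-1}\sum_iR_i\,\rho(a_i^Tx).
$$
With $\pi_i$ in place of $R_i$, the second term is at most $C\omega/\varsigma$. By symmetrization and contraction, the expected error of this replacement is at most
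$$
4mn^{-1}\,\mathbb E\Big\|\sum_{i\in S}\varepsilon_ia_i\Big\|\le Cm\sqrt{\tau/n}.
$$
This proves the first claim.

Under (P) and the uniform mean bound, $\|a_i\|^2=\Omega_{ii}\le C$. We have $\|\Omega_{SS}\|=\|\sum_iR_ia_ia_i^T\|$ and $\|\sum_i\pi_ia_ia_i^T\|\le Cn\omega$. Apply matrix Bernstein, taking $V$ to be $C\sum_i\pi_ia_ia_i^T$ plus any rank-one orthogonal projector. Then $1\le\|V\|\le1+Cn\omega$ and $\operatorname{tr}V\le Cn$, which gives the second claim. ∎

**Lemma S2.** *Assume (B), (S), (F) and (3). Let $w,w'$ be weights on $S$ that do not depend on the field. Suppose that $w$ satisfies (2) on $H_k$ with probability tending to one, that $\|w-g\|_S=O_p(\epsilon_n)$, and that $\|w'\|_S=O_p(1)$. Suppose also that either (P) holds or*
$$
\max_{i\in S}(|w_i|+|w_i'|)=O_p(m_n),\qquad m_n\ge1,\qquad m_n^2\tau\to0. \tag{14}
$$
*Then*
$$
\|w\widehat e-w'\widehat r-g\zeta\|_S=o_p(1). \tag{15}
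$$
*If also $\mathcal G_n\to0$, then*
$$
n^{-1}\sum_{i\in S}w_i\Delta_i-N^{-1}\sum_i\ell_i\Delta_i
=n^{-1}\sum_i(R_i-\pi_i)g_i\zeta_i+o_p(n^{-1/2}). \tag{16}
$$

*Proof.* Write $u=w-g$ and $\widehat H_1=\widehat H(I-\widehat H)$. By (6), the rows of $\widehat H$ and $\widehat H_1$ have squared norm at most $CK/n$.

The fitted residuals depend only on $z+\zeta$. The contribution of $\zeta$ to the vector in (15) is
$$
u\zeta-w\,\widehat H\zeta-w'\,\widehat H_1\zeta .
$$
Given $S$, its expected squared norm is at most
$$
C\|u\|_S^2+C(K/n)(\|w\|_S^2+\|w'\|_S^2)=o_p(1).
$$

The contribution of $z$ is $w(I-\widehat H)z-w'\widehat H_1z$. Under (14), its norm is $O_p(m_n\sqrt\tau)=o_p(1)$. Under (P), write $wz=gz+uz$. Its expected squared norm given $S$ is then at most
$$
C\mathbb E_\xi\|z\|_S^2+C\|u\|_S^2+C(K/n)\|\Omega_{SS}\|(\|w\|_S^2+\|w'\|_S^2).
$$
By Lemma S1 this is $O_p(\tau+\epsilon_n^2+K\omega+K\log n/n)=o_p(1)$. This proves (15).

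By calibration, the left side of (16) equals
$$
n^{-1}\sum_i(R_i-\pi_i)g_i(\zeta_i+z_i)+n^{-1}\sum_{i\in S}u_i\zeta_i+n^{-1}\sum_{i\in S}u_iz_i .
$$
The $z$ part of the first sum has second moment at most $C\tau/n$. Given $S$, the second sum has second moment at most $C\|u\|_S^2/n$. Both are $o_p(n^{-1/2})$.

For the third sum, note that $n\epsilon_n^2\omega\le2\mathcal G_n+2K\omega\to0$. Under (14), apply Lemma S1 with large constant multiples of $\epsilon_n$ and $m_n$. The sum is
$$
O_p\big(\epsilon_n\sqrt\omega+m_n\sqrt{\tau/n}\big)=o_p(n^{-1/2}).
$$
Under (P), its second moment given $S$ is at most
$$
n^{-1}\|u\|_S^2\|\Omega_{SS}\|=O_p\{\epsilon_n^2(\omega+\log n/n)\}.
$$
This is $o_p(1/n)$, since (3) holds and $\mathcal G_n\to0$ forces $k\ge n^c$. ∎

### S3.2 Verification and conditional coverage

Take $w=\widehat q_+$ and $w'=\widehat q$. The mean-square hypotheses of Lemma S2 follow from (9). It remains to verify (14) when $\mathcal W_n\to0$.

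If $a<2d$, then $K\le n^{1-c}$ eventually, so Theorem 1 applies. With (7), it allows
$$
m_n=1+\sqrt{\log k}+k^{d/2-s}+K^{3/2}/n .
$$
Thus $m_n^2k^{d-a}\le C\mathcal W_n+o(1)$.

If $a\ge2d$, use (8) and replace the last term of $m_n$ by $K/\sqrt n$. That term contributes $O(K/n)$ to $m_n^2k^{d-a}$.

In both cases $m_n^2\le CK$, so $m_n^2k^{-2t}\to0$. Hence (15) and (16) hold for every coefficient and candidate.

Now let $e$ be the population residual of one fixed candidate. Unlike $\zeta$, it is a function of $\Delta$. Since $e-\zeta=(I-\mathcal S)z-\mathcal S\zeta$ and $\operatorname{tr}A\le CK$,
$$
\mathbb E_\xi\|e-\zeta\|_\lambda^2\le C(\tau+K/N)\to0 .
$$
So $e$ may replace $\zeta$ in (15) and (16). It may also replace $\zeta$ in $V_0$; call the resulting matrix $V_e$. By Cauchy–Schwarz, $n(V_e-V_0)=o_p(1)$. By (G) and (ND), both $nV_e$ and its inverse are $O_p(1)$.

For every $\eta>0$,
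$$
N^{-1}\sum_ie_i^2\,\mathbf 1\{e_i^2>\eta n\}=o_p(1). \tag{17}
$$
Under (T), this follows from the moment bound. For bounded $\Delta$, it follows from $\|e\|_\infty\le C\sqrt K=o(\sqrt n)$.

Since $g$ is bounded, (17) gives the conditional Lindeberg condition for $n^{-1}\sum_i(R_i-\pi_i)Fg_ie_i$. Its Wald statistic with covariance $FV_eF^T$ is therefore conditionally asymptotically $\chi^2_{\operatorname{rank}F}$, in $P_\xi$-probability.

Next split $n^{-1}\sum_Sg_ig_i^Te_i^2$ at $e_i^2=\eta n$. The small terms give entrywise conditional variance at most $C\eta\|e\|_N^2$. The large terms have vanishing conditional mean by (17). Since $\max_i\pi_i\to0$, the sum equals $nV_e+o_p(1)$. Then (15) gives $n(\widehat V-V_e)=o_p(1)$.

Each candidate's Wald statistic thus differs from the same reference statistic by $o_p(1)$. The library is finite, so the same holds for any selected candidate. Markov's inequality converts a vanishing joint error probability into a vanishing conditional one. This proves Theorem 2. ∎

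## S4 The limiting constructions

Throughout this section, $\ell\equiv1$, $\Lambda=0$, and the $\zeta_i$ are independent standard Gaussian variables, independent of $v$. Condition (ND) follows from the law of large numbers.

### S4.1 A bounded basis

For $0\le l<\log_2N$, divide the sites into $2^l$ consecutive equal blocks. Let $\psi_{l,m}$ be the Haar vector equal to $2^{l/2}$ on the first half of block $m$, to $-2^{l/2}$ on its second half, and to zero elsewhere.

Choose $K'=2^j$ with $2K\le K'<4K$. Write $\psi_0=\psi_{0,1}$ and $\psi_*=\psi_{j,K'}$. Divide an orthonormal basis of the complement of the constants into three groups:

1. $(\psi_0+\psi_*)/\sqrt2$ and $\psi_{j,1},\dots,\psi_{j,K-2}$;
2. $(\psi_0-\psi_*)/\sqrt2$ and all remaining Haar vectors of level at most $j+1$;
3. all finer Haar vectors.

The group sizes are $K-1$, $4K'-K$ and $N-4K'$. At each site, only one Haar vector of each level is nonzero. So in a group of size $D$, the absolute values at any site sum to at most $C\sqrt D$.

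Rotate each group by the orthogonal discrete cosine matrix of order $D$, whose entries are at most $\sqrt{2/D}$ in absolute value. As in the classical passage from Haar to Walsh functions, the result is a uniformly bounded orthonormal basis.

List the constant first and then the three groups. Give degree $l$ to positions $l^d+1,\dots,(l+1)^d$. Condition (B) holds, with
$$
H_k=\operatorname{span}\{1,\ \psi_0+\psi_*,\ \psi_{j,1},\dots,\psi_{j,K-2}\}.
$$

The first two groups have degree $O(k)$. Let $\psi$ be a $\pm1$-valued vector in their span, and let $\lambda=1+\gamma\psi$ with $|\gamma|\le k^{-s}$. Then $\lambda$ has frame mean one and $g=(1-\gamma\psi)/(1-\gamma^2)$. Its Sobolev sum is at most $C(1+\gamma^2k^{2s})$, so (S) holds.

The contribution of $\zeta$ satisfies (T), because $\|\mathcal S\zeta\|_\infty^2=O_p(K^2/N)=o_p(1)$.

For the remark in Section 5, take $\lambda\equiv1$ and $n\le K\log K$. Each of the first $K-2$ level-$j$ blocks is unlabelled, independently, with probability at least $K^{-1/2-o(1)}$. With probability tending to one, some $\psi_{j,m}\in H_k$ vanishes on $S$, and the fit is singular.

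### S4.2 The fitted weights

Let $\lambda=1-\gamma\psi_0$ with $\gamma\in\{0,k^{-s}\}$. Put $\upsilon=\gamma+K/n$, and suppose that $\upsilon\sqrt n\to\infty$. By (3), every half of every level-$j$ block contains a label with probability tending to one. On that event write
$$
\widehat q=x+y(\psi_0+\psi_*)+\sum_{m\le K-2}c_m\psi_{j,m}.
$$

Consider a block $m\le K-2$, which lies in the left half of the frame. Let its halves have label counts $n_1,n_2$ and weights $w_1,w_2$. Then $w_1+w_2=2(x+y)$. Calibration on $\psi_{j,m}$ gives $n_1w_1=n_2w_2$. Hence $|w_1|,|w_2|\le2|x+y|$, and
$$
n_1w_1+n_2w_2=(x+y)(n_1+n_2-D_m),\qquad D_m=\frac{(n_1-n_2)^2}{n_1+n_2}.
$$
Set $D_m=0$ for an empty block.

Given a block total $T\ge1$, the difference $n_1-n_2$ is a sum of $T$ signs drawn without replacement from $N/K'$ balanced signs. Therefore
$$
\mathbb E(D_m\mid T)=\frac{N/K'-T}{N/K'-1},\qquad \mathbb E(D_m^2\mid T)\le3 .
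$$
The second bound holds because sampling with replacement can only increase the expectation of a convex function of the sum (Hoeffding, 1963, Theorem 4). The $D_m$ are independent, so $\sum_mD_m=K\{1+o_p(1)\}$.

Let $n_L,n_R$ be the label counts in the two halves of the frame, and put
$$
a_L=\frac{n_L-\sum_mD_m}{n},\qquad a_R=\frac{n_R}n,\qquad
m_1=n^{-1}\sum_S\psi_{*,i},\qquad m_2=n^{-1}\sum_S\psi_{*,i}^2 .
$$
Calibration on $1$ and on $\psi_0+\psi_*$ gives
$$
\begin{pmatrix}a_L+a_R&a_L-a_R+m_1\\ a_L-a_R+m_1&a_L+a_R-2m_1+m_2\end{pmatrix}
\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}1\\0\end{pmatrix}.
$$
Here $m_1=O_p(n^{-1/2})$, $m_2=1+o_p(1)$ and $(n_L-n_R)/n=-\gamma+O_p(n^{-1/2})$. The diagonal entries converge to $1$ and $2$. The off-diagonal entry is $-\upsilon\{1+o_p(1)\}$. Thus
$$
x=1+o_p(1),\qquad y=\tfrac12\upsilon\{1+o_p(1)\}. \tag{18}
$$
Calibration on $\widehat q$ itself gives $\|\widehat q\|_S^2=x$.

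On the two halves of the last block, the weights are $x-y\pm y\sqrt{K'}$. Taking $\gamma=0$ and using $K'\ge2K$ proves Proposition 1. ∎

### S4.3 Proof of Theorem 3(b) and (c)

Take $\gamma=k^{-s}$ for (b) and $\gamma=0$ for (c). In case (c), $q_+=\lambda=1$ gives $G=0$, and $k\ge n^c$ holds automatically.

Put $\Theta=k^{2d-a}\upsilon^2$ and $W=\upsilon\sqrt{K'}/2$. In both cases $\liminf\Theta>0$, so
$$
W^2\ge\Theta k^{a-d}/2\to\infty .
$$
In particular $\upsilon\sqrt n\to\infty$, and (18) applies. The weight on the first half of the last block is $W\{1+o_p(1)\}$. So is the largest absolute sampled weight.

**The field.** Let $\kappa$ be a large fixed number. If $\Theta\to\infty$, we may instead let $\kappa\to\infty$ so slowly that $\kappa^3\le\Theta$, $\kappa^4\le n$ and $\kappa K/n\to0$.

Choose a set $\mathcal A$ of $\lceil\kappa N/n\rceil$ sites in the first half of the last block. Put $\mu=0$ and
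$$
v_i=\frac{\sqrt n}{W}\,X_i\,\mathbf 1\{i\in\mathcal A\}.
$$
The $X_i$ are independent. Each equals $-\kappa^2$ with probability $1/(1+\kappa^2)$ and equals $1$ otherwise, so it has mean zero and variance $\kappa^2$. Balancing the mean by rare large values is the device of Bahadur and Savage (1956).

Since $|\mathcal A|\ge n\ge k^d$,
$$
\frac{\operatorname{tr}\Sigma_v}{N}\le\frac{2\kappa^3}{W^2}\le\frac{4\kappa^3}{\Theta}k^{d-a},\qquad
\frac{\|\Sigma_v\|}{N}=\frac{\operatorname{tr}\Sigma_v}{N|\mathcal A|}\le\frac{4\kappa^3}{\Theta}k^{-a}.
$$
This verifies (G).

For (T), use $\|v\|_\infty\le n$ and $\|\mathcal Sv\|_\infty\le C\sqrt K\|v\|_N$ to obtain
$$
N^{-1}\sum_i\big(|v_i|^{2+\delta}+|(\mathcal Sv)_i|^{2+\delta}\big)
\le n^\delta\|v\|_N^2+CK^{\delta/2}\|v\|_N^{2+\delta}=O_p(n^\delta k^{d-a}).
$$
This is $O_p(1)$ for a small fixed $\delta$, because $k\ge n^c$. Since $r=0$, (T) holds.

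**Coverage.** The count $n_{\mathcal A}=|S\cap\mathcal A|$ has mean $\kappa\{1+o(1)\}$, and its variance is at most its mean. Outside an event of probability at most $C/\kappa$, we have $\kappa/2\le n_{\mathcal A}\le2\kappa$ and every sampled $X_i$ equals one. Also $\sqrt n\,N^{-1}\sum_iv_i=o_p(1)$. On the remaining event,
$$
\begin{aligned}
\sqrt n(\widehat\beta-\beta_U)&=n_{\mathcal A}\{1+o_p(1)\}+\Xi_1+o_p(1),\\
(n\widehat V)^{1/2}&\le\max_S|\widehat q_i|\,\|v\|_S+\Xi_2=\sqrt{n_{\mathcal A}}\{1+o_p(1)\}+\Xi_2,
\end{aligned}
$$
where
$$
\Xi_1=\sqrt n\Big(n^{-1}\sum_S\widehat q_i\zeta_i-N^{-1}\sum_i\zeta_i\Big),\qquad
\Xi_2=\|\widehat q\,(I-\widehat H)\zeta\|_S .
$$
Given $S$, both $\Xi_1$ and $\Xi_2$ have second moment at most $2\|\widehat q\|_S^2+2n/N=2+o_p(1)$. Each exceeds $\sqrt\kappa$ in absolute value with probability at most $C/\kappa+o(1)$.

With probability at least $1-C/\kappa-o(1)$, the studentized error is therefore at least
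$$
\frac{\kappa/3-2\sqrt\kappa}{3\sqrt\kappa}.
$$
For large $\kappa$ this exceeds the critical value. The joint coverage probability is then at most $C/\kappa+o(1)$, with $C$ independent of $\kappa$.

A large fixed $\kappa$ gives the bound $\eta$. A diverging $\kappa$ makes the joint coverage tend to zero, and Markov's inequality gives the conditional statement. ∎

### S4.4 Proof of Theorem 3(a)

Let $\psi=2^{-(j+1)/2}\sum_m\psi_{j+1,m}$. This vector takes the values $\pm1$ and is orthogonal to every product of two elements of $H_k$. Put $\lambda=1+k^{-s}\psi$. Then $M=I$, $q=1$ and $\mathcal S\psi=k^{-s}$.

Let $\Delta=\vartheta\psi+\zeta$, with $\vartheta$ chosen as follows for a fixed $\kappa$.

- If $2t\le a$, take $\vartheta=\kappa k^{-t}$ and regard $\vartheta\psi$ as $\mu$.
- Otherwise take $\vartheta=\pm\kappa k^{-a/2}$ with a fair random sign and regard $\vartheta\psi$ as $v$.

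In either case (F) and (P) hold, and $\vartheta^2K\to0$.

By (8), $n^{-1}\sum_S\widehat q_i\psi_i=k^{-s}+O_p(\sqrt{K/n})$. Hence
$$
\sqrt n(\widehat\beta-\beta_U)=\sqrt n\,k^{-s}\vartheta+\Xi_1+o_p(1),\qquad
\sqrt n\,k^{-s}|\vartheta|\ge\kappa\sqrt{\mathcal G_n/2}.
$$
The variable $\Xi_1$ is tight and does not depend on $\kappa$. Equation (15), which does not require $\mathcal G_n\to0$, gives $n\widehat V=1+o_p(1)$. Choosing $\kappa$ large makes the limiting coverage at most $\eta$. ∎

## S5 Range-restricted calibration

We first show that feasible weights close to $g$ exist. The use of projected random signs below comes from the theory of $\ell_1$ subspace embeddings (Talagrand, 1990; Cohen and Peng, 2015).

Let $\rho(y)=\sup_{|u|\le1}(uy-u^2/2)$. Fix a small $\eta>0$, and put
$$
\varrho=\frac{K}{\eta^2n},\qquad
\mathcal H=\Big\{h\in H_k:\ n^{-1}\sum_i\pi_i\rho(h_i)\le\varrho\Big\}.
$$
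We have $\rho(y)\ge y^2/\{2(1+|y|)\}$ and $\|h\|_\infty^2\le CK\|h\|_\lambda^2$. For large $n$, every $h\in\mathcal H$ therefore has $\|h\|_\infty\le CK$, and $\mathcal H$ is compact. Define
$$
\mathcal Z=\sup_{h\in\mathcal H}\Big|n^{-1}\sum_i(R_i-\pi_i)\rho(h_i)\Big|
+\sup_{h\in\mathcal H}\Big|n^{-1}\sum_i(R_i-\pi_i)g_ih_i\Big| .
$$
Symmetrization and contraction give $\mathbb E\mathcal Z\le C\,\mathbb E\sup_{\mathcal H}|n^{-1}\sum_S\varepsilon_ih_i|$.

In the last sum we may replace $\varepsilon$ by its orthogonal projection $\varepsilon'$ onto $H_k$ restricted to $S$. This projection satisfies $\mathbb E\|\varepsilon'\|_S^2\le CK/n$. By (3), (5), (6) and Hoeffding's inequality, $\max_S|\varepsilon_i'|\le\eta$ outside an event of probability $O(n^{-10})$. That event contributes $O(Kn^{-5})$ to the expectation. Elsewhere,
$$
|\varepsilon_i'h_i|\le\eta\rho(h_i)+(\varepsilon_i')^2/(2\eta).
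$$
It follows that
$$
\mathbb E\mathcal Z\le C\eta(\varrho+\mathbb E\mathcal Z)+CK/(\eta n).
$$
For small $\eta$ this gives $\mathbb E\mathcal Z\le C\eta\varrho$. So $\mathcal Z<\varrho$ with probability at least $1-C\eta$.

On that event, consider the differentiable function
$$
h\mapsto n^{-1}\sum_{i\in S}\rho(h_i)+n^{-1}\sum_i(R_i-\pi_i)g_ih_i .
$$
It vanishes at zero and is positive on the boundary of $\mathcal H$ in $H_k$, so it has an interior minimizer $\widehat h$. The first-order condition says exactly that $w^*=g+\rho'(\widehat h)$ satisfies (2) on $H_k$. Since $|\rho'|\le1$ and $(\rho')^2\le2\rho$,
$$
\max_S|w_i^*|\le m_*,\qquad \|w^*-g\|_S^2\le4\varrho .
$$

Every calibrated $w$ satisfies $\|w\|_S^2=\|\widehat q\|_S^2+\|w-\widehat q\|_S^2$. The range-restricted minimizer is therefore no farther from $\widehat q$ than $w^*$ is. Since $\eta$ is arbitrary, the minimizer exists with probability tending to one, and (9) gives $\|w-g\|_S=O_p(\epsilon_n)$.

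Lemma S2 now applies with $w'=0$ and $m_n=m_*$. The coverage argument of Section S3.2 proves Proposition 2. ∎
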